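\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\base}{\mathrm{base}}

\begin{document}
\title{When to Regain Control: Optimal and Near-Optimal Policies\\ for the M/M/1 Queue with Control Vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}
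\maketitle

\begin{abstract}
We study the joint optimisation of service rates and repair times in the M/M/1 queue with control vacations of Kanavetas, Koopmans and Spieksma. The server can choose between two rates only while a sensor works. At each breakdown, a costly repair has to be scheduled without further observation of the queue.

For unbounded, non-decreasing holding costs of subexponential growth, we construct a finite family of explicit monotone policies. For all parameter values with a stable baseline rate, the best of these exceeds the average cost of permanent control by at most six times as much as an optimal policy does. We also show that there is an optimal stationary policy whose immediate repairs follow a threshold. The service rule need not follow one: there are instances with convex holding costs in which every optimal stationary deterministic policy has more than any prescribed number of thresholds. Finally, policies with a bounded number of distinct repair delays, which include those proposed earlier for this model, admit no constant-factor guarantee of the above kind, even for linear holding costs.
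\end{abstract}

\section{Introduction}

We consider an M/M/1 queue whose service rate can be controlled only as long as a sensor works. When the sensor fails, the server falls back on a baseline rate and the queue is no longer observed. The operator must then decide how long to wait before paying for a repair.

Kanavetas, Koopmans and Spieksma~\cite{KKS} introduced these \emph{control vacations}, motivated by rush-hour lanes that stay closed during sensor failures. Building on their analysis of a single control period~\cite{KKS0}, they showed that the baseline can be improved whenever one such period is worth more than a repair. They left the optimisation problem open and made three simplifications: a threshold for the service rate, a threshold for immediate repair, and one common delay for all other repairs.

For permanent control, optimality of a service threshold is classical~\cite{Crabill,Lippman,SW,GH}, and it persists for a single control period~\cite{KKS0}. Control with costly observations has been studied through optimality equations and numerical methods, see~\cite{AF,HKZ,RT}. For queues, \cite{NPR} analyses speeds that are reset at exogenous Poisson times, and \cite{CM} studies when to probe a queue in a load balancing problem. We know of no result on the structure of optimal policies under control vacations, nor of a policy with a guarantee relative to the optimum.

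We address both questions. Let $g^*$ be the optimal average cost, and let $g_p$ be the optimal average cost with a sensor that never fails. Then $g^*-g_p$ is the unavoidable cost of the vacations. Under Assumption~\ref{ass} below, we prove the following.
\begin{itemize}
\item There is an explicit finite family of policies, each with a threshold service rule and monotone repair delays, whose best member has cost at most $g_p+6(g^*-g_p)$ (Theorem~\ref{thm:main}). This is the main result.
\item A threshold for immediate repair is exactly optimal (Theorem~\ref{thm:repair}).
\item A service threshold is in general not optimal. With the slow rate as baseline, the optimal service rule can switch arbitrarily often, even for convex holding costs (Theorem~\ref{thm:many}).
\item Policies with a bounded number of distinct delays can miss $g^*-g_p$ by an arbitrarily large factor, even for linear holding costs (Theorem~\ref{thm:levels}).
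\end{itemize}

Our policies repair when the expected loss accumulated since the breakdown equals the repair cost. Balancing two opposing costs is a known device; the closest use we know is by Levi, P\'al, Roundy and Shmoys~\cite{LPRS} for inventory models. The difficulty here is that two policies drive different queues and observe them at different times. We compare them through a state-dependent charge that spreads the repair cost over time, obtained from a fixed point theorem.

\subsection*{Problem description}

Customers arrive at rate $\lambda>0$ and have exponential service times. While the sensor works, the server chooses a rate $u\in\{\mu_1,\mu_2\}$, where $0<\mu_1<\mu_2$. Rate $u$ costs $c_u$ per time unit, with $0=c_{\mu_1}<c_{\mu_2}$. The sensor fails at rate $\beta>0$. At a breakdown, a delay $t\in[0,\infty]$ is chosen. During this vacation the server uses the baseline rate $\mu\in\{\mu_1,\mu_2\}$, and at its end the sensor is repaired at cost $c_r>0$. Holding $i$ customers costs $h(i)$ per time unit.

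\begin{assumption}\label{ass}
We have $\mu>\lambda$. The function $h$ is non-decreasing and unbounded, with $h(0)=0$. It belongs to the class $\F$ of functions $f$ on $\N$ with $\sum_i|f(i)|x^i<\infty$ for all $0<x<1$.
\end{assumption}

This is weaker than the assumption in~\cite{KKS}, as convexity is not required.

A policy acts at each observed event, and may use the observed history and randomisation. Its average cost $g^\phi$ is the upper limit, as $t\to\infty$, of the expected cost on $[0,t]$ divided by $t$. The system starts empty with a working sensor. We put $g^*=\inf_\phi g^\phi$.

The set of stationary deterministic policies is $\Phi$. Such a policy is a pair $(\phi_c,\phi_t)$, where $\phi_c(i)$ is the service rate at queue length $i$, and $\phi_t(i)$ is the delay after a breakdown at queue length $i$. The baseline policy $\phi_0=(\mu,\infty)$ has cost $g_\mu$. In the policies of~\cite{KKS}, $\phi_t$ takes at most two values. We define $g_p$ as the least average cost of a threshold rule when the sensor never fails. By the classical results cited above, other rules do no better.

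Section~\ref{sec:perm} treats permanent control and derives a cost identity. Section~\ref{sec:opt} concerns optimal policies. Section~\ref{sec:bal} constructs the balancing policies and proves their guarantee. Section~\ref{sec:lim} contains the two negative results.

\section{The permanent control model}\label{sec:perm}

Let $\mu'$ be the rate other than $\mu$, and let $\delta=\mu_2-\mu_1$. Put $\sigma=1$ if $\mu=\mu_1$ and $\sigma=-1$ if $\mu=\mu_2$, so that $\mu'-\mu=\sigma\delta$. We write $x^\pm=\max\{\pm x,0\}$ and
\[
\Delta f(i)=f(i)-f((i-1)^+),\qquad L_uf(i)=\lambda\Delta f(i+1)-u\Delta f(i),\qquad L=L_\mu .
\]
The baseline queue has transition semigroup $P_t$ and stationary distribution $\pi(i)=(1-\rho)\rho^i$, with $\rho=\lambda/\mu$. Thus $g_\mu=c_\mu+\pi h$, where $\pi f=\sum_i\pi(i)f(i)$.

The operators $P_t$ preserve monotonicity. Started in $i$, the baseline queue is at all times stochastically smaller than $i$ plus a $\pi$-distributed variable. For $f\in\F$ we therefore have $\sup_tP_t|f|\in\F$ and $\frac{d}{dt}P_tf=LP_tf=P_tLf$. The function $F_f\in\F$ with $F_f(0)=0$ and $\Delta F_f(i)=\mu^{-1}\sum_{k\ge0}\rho^k(f(i+k)-\pi f)$ solves $LF_f=\pi f-f$. Hence
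\begin{equation}\label{eq:dev}
\sup_{t\ge0}\Big|\int_0^tP_sf\,ds-t\,\pi f\Big|\in\F .
\end{equation}

We need permanent control with a surcharge $\kappa\ge0$ per time unit on the rate $\mu'$. Put
\[
\hat c_u=c_u+\kappa\one_{\{u=\mu'\}},\qquad \Psi(x)=\max_u\{ux-\hat c_u\}.
\]
The function $\Psi$ is an increasing bijection of $\mathbb R$. For $\gamma\in\mathbb R$, let
\begin{equation}\label{eq:y}
y(i)=\frac1{\mu_2}\sum_{k\ge0}\Big(\frac\lambda{\mu_2}\Big)^k\big(h(i+k)+\hat c_{\mu_2}-\gamma\big).
\end{equation}
The following recursion is that of~\cite{SW,GH}. It only requires $\lambda<\mu_2$.

\begin{lemma}\label{lem:rec}
There is a non-decreasing, unbounded $x\in\F$ with
\begin{equation}\label{eq:rec}
\Psi(x(i))=\lambda x(i+1)+h(i)-\gamma,\qquad i\in\N,
\end{equation}
such that $x(i)=y(i)$ whenever $\mu_2$ attains the maximum in $\Psi(y(i))$. For exactly one value $\gamma=g(\kappa)$ we have $x(0)=0$.
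\end{lemma}
\begin{proof}
The function $y$ is non-decreasing and unbounded, and $\mu_2y(i)-\hat c_{\mu_2}=\lambda y(i+1)+h(i)-\gamma$. So $\mu_2$ attains the maximum from some index onwards, and from there $y$ solves~\eqref{eq:rec}. Below that index, define $x$ by~\eqref{eq:rec}. Downward induction shows that $x$ is non-decreasing, that $x\le y$, and that each $x(i)$ is continuous in $(\gamma,\lambda)$ and strictly decreasing in $\gamma$. Finally, $x(0)=y(0)>0$ for very negative $\gamma$, and $x(0)\le y(0)<0$ for large $\gamma$.
\end{proof}

Take $\gamma=g(\kappa)$, choose $\Theta$ with $\Delta\Theta=x$, and put
\[
d_\kappa(i)=\sigma\big(\delta x(i)-c_{\mu_2}\big)-\kappa .
\]
This is the advantage of $\mu'$ over $\mu$ at queue length $i$. The function $\sigma d_\kappa$ is non-decreasing and unbounded, and~\eqref{eq:rec} becomes
\begin{equation}\label{eq:regret}
h+\hat c_\mu+L\Theta=g(\kappa)+d_\kappa^+,\qquad h+\hat c_{\mu'}+L_{\mu'}\Theta=g(\kappa)+d_\kappa^- .
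\end{equation}
Averaging over stationary distributions shows that $g(\kappa)$ is the least cost of a threshold rule, surcharge included. In particular $g(0)=g_p$ and $g(\kappa)\ge g_p$.

We return to the model with vacations. Call $\phi\in\Phi$ \emph{stable} if $\phi_c(i)\ge\mu$ for all large $i$. When $\mu=\mu_1$, every $\phi\in\Phi$ is stable. Under a stable policy, the queue length $X(t)$ has a geometric tail, uniformly in $t$.

At any time the system is in one of three modes: $\off$ (a vacation), $\base$ (sensor working, rate $\mu$) or $\alt$ (sensor working, rate $\mu'$). We write $\on$ for the union of the last two. For stable $\phi$, fix a sequence of horizons along which the average cost tends to $g^\phi$, and along which the expected fraction of time in each pair (queue length, mode) converges. For $f\in\F$, let $\av{f;\,\cdot\,}$ be the resulting average of $f(X(t))$ times the indicator of the given modes, and let $\av f$ be the average over all modes. Dynkin's formula gives
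\begin{equation}\label{eq:dynkin}
\av{Lf}=\sigma\delta\av{\Delta f;\alt},\qquad f\in\F .
\end{equation}

\begin{lemma}\label{lem:id}
For every stable $\phi$ and every $\kappa\ge0$,
\[
g^\phi=g(\kappa)+\av{d_\kappa^+;\off\cup\base}+\av{d_\kappa^-;\alt}+\beta c_r\av{1;\on}-\kappa\av{1;\alt}.
\]
\end{lemma}
\begin{proof}
The numbers of repairs and breakdowns differ by at most one, so repairs cost $\beta c_r\av{1;\on}$ per time unit. For the other costs, average~\eqref{eq:regret} and apply~\eqref{eq:dynkin} to $\Theta$.
\end{proof}

\section{Optimal policies}\label{sec:opt}

\subsection{The optimality equation}

We use the vanishing discount method, cf.~\cite{Sennott}. Below, $H$ is the relative value with a working sensor and $W$ is the relative value at a breakdown.

\begin{proposition}\label{prop:oe}
There are non-decreasing $H,W\in\F$ with $H(0)=0$ and $H\le W\le H+c_r$, such that
\begin{align}
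g^*&=\min_u\big\{h+c_u+L_uH+\beta(W-H)\big\},\label{eq:on}\\
W&\le c_r+\inf_{0\le t<\infty}G_t,\qquad G_t:=\int_0^tP_s(h+c_\mu-g^*)\,ds+P_tH,\label{eq:off}\\
\Delta H(i)&\le\frac1{\mu_2}\sum_{k\ge0}\Big(\frac\lambda{\mu_2}\Big)^k\big(h(i+k)+c_{\mu_2}+\beta c_r\big).\label{eq:grad}
\end{align}
If $g^*<g_\mu$, then~\eqref{eq:off} is an equality and the infimum is attained. In that case every $\phi^*\in\Phi$ that chooses minimisers in~\eqref{eq:on} and~\eqref{eq:off} is stable and optimal.
\end{proposition}
\begin{proof}
Let $H_\alpha(i)$ and $W_\alpha(i)$ be the minimal costs at discount rate $\alpha$, starting with a working sensor and at a breakdown, respectively. This is a countable-state problem with non-negative costs and compact action sets, whose data are continuous in the action. Its value is therefore the least non-negative solution of the optimality equations, and the limit of value iteration from zero~\cite{Schal}. The equations are
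\begin{align*}
\alpha H_\alpha&=\min_u\{h+c_u+L_uH_\alpha+\beta(W_\alpha-H_\alpha)\},\\
W_\alpha&=\min_{0\le t\le\infty}\Big\{\int_0^te^{-\alpha s}P_s(h+c_\mu)\,ds+e^{-\alpha t}(c_r+P_tH_\alpha)\Big\}.
\end{align*}
After uniformisation, value iteration preserves monotonicity, so both functions are non-decreasing.

The choice $t=0$ gives $W_\alpha\le H_\alpha+c_r$. A controller with a working sensor can imitate a delay $t$ by using $\mu$ until time $t$, and repairing at time $t$ if necessary. Hence $H_\alpha\le W_\alpha$. The right-hand side of~\eqref{eq:grad} is the expected cost of going from $i$ to $i-1$ with rate $\mu_2$ and immediate repairs, so it bounds $\Delta H_\alpha(i)$. Also $\alpha H_\alpha(0)\le g_\mu$.

Along a sequence $\alpha\downarrow0$, the quantities $\alpha H_\alpha(0)$, $H_\alpha-H_\alpha(0)$ and $W_\alpha-H_\alpha(0)$ thus converge to limits $g$, $H$ and $W$. These satisfy \eqref{eq:on}--\eqref{eq:grad} with $g$ in place of $g^*$. The upper Abel limit of a non-negative cost stream is at most its upper Ces\`aro limit, so $g\le g^*\le g_\mu$. If $g=g_\mu$, we are done.

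Let $g<g_\mu$ and fix $i$. Subtract $H_\alpha(0)$ from the expression minimised in $W_\alpha(i)$. Since $P_sh(i)\to\pi h$, the result is at least $\varepsilon\int_0^te^{-\alpha s}ds-K$ for all small $\alpha$, with constants $\varepsilon,K>0$. So the minimising delays stay bounded as $\alpha\downarrow0$. The convergence is uniform for bounded $t$, which gives equality and attainment in~\eqref{eq:off}.

Equation~\eqref{eq:on} gives $\mu_2\Delta H\ge h-g$. Hence $\Delta H\to\infty$, and $\phi^*$ uses $\mu_2$ for large $i$. Assign the potential $H(i)$ to a state with a working sensor, and $c_r+G_t(i)$ to a state with remaining delay $t$. The potential is non-negative. Under $\phi^*$, the process
\begin{equation}\label{eq:mart}
\text{cost on }[0,t]\;+\;\text{potential at time }t\;-\;gt
\end{equation}
is a local martingale that is bounded below on bounded intervals. It is therefore a supermartingale. Thus $g^{\phi^*}\le g$, and so $g=g^*$.
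\end{proof}

In particular, a stable optimal policy always exists: either $\phi^*$ or $\phi_0$. Section~\ref{sec:many} needs the following converse.

\begin{proposition}\label{prop:nec}
Let $\mu=\mu_1$ and $g^*<g_\mu$. If $\phi\in\Phi$ is optimal, then $\phi_c(i)$ attains the minimum in~\eqref{eq:on} for every $i$.
\end{proposition}
\begin{proof}
Put $p(i)=\av{\one_{\{i\}};\on}$. If $p\equiv0$, then~\eqref{eq:dynkin} for $F_h$ gives $\av h=\pi h$, so $g^\phi\ge g_\mu$. Hence some state with a working sensor is positive recurrent. All such states communicate, so all $p(i)$ are positive and all delays are finite.

Watched only while the sensor works, the queue has generator $L_{\phi_c(i)}f(i)+\beta(P_{\phi_t(i)}f(i)-f(i))$ and invariant measure $p$. Moreover, $\sum_ip(i)(1+\beta\phi_t(i))=1$ and $\sum_i p(i)H(i)<\infty$. The renewal reward theorem and invariance of $p$, applied to $H$, give
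\[
g^\phi-g^*=\sum_ip(i)\Big[h(i)+c_{\phi_c(i)}+L_{\phi_c(i)}H(i)+\beta\big(c_r+G_{\phi_t(i)}(i)-H(i)\big)-g^*\Big].
\]
Each bracket is non-negative, and it is positive if $\phi_c(i)$ is not a minimiser.
\end{proof}

\subsection{The threshold for immediate repair}

Threshold results are usually derived from convexity of $H$, which fails here (Section~\ref{sec:many}). We compare with the surcharged model instead.

\begin{theorem}\label{thm:repair}
Let $g^*<g_\mu$. There is an optimal policy $\phi\in\Phi$ and an integer $\ell\ge-1$ such that
\[
\{i:\phi_t(i)=0\}=\begin{cases}\{i\in\N:i>\ell\}&\text{if }\mu=\mu_1,\\ \{i\in\N:i\le\ell\}&\text{if }\mu=\mu_2.\end{cases}
\]
On this set, $\phi_c=\mu'$.
\end{theorem}
\begin{proof}
Let $\I=\{i:W(i)=H(i)+c_r\}$, the set where $t=0$ is a minimiser. Choose $\phi^*$ with delay $0$ on $\I$. Put
\[
\theta=(c_{\mu_2}+\sigma\beta c_r)/\delta,\qquad f=g^*-h-c_\mu-LH .
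\]
Then $G_t=H-\int_0^tP_sf\,ds$. So $i\in\I$ if and only if $\int_0^tP_sf(i)\,ds\le0$ for all $t$. By~\eqref{eq:on},
\begin{equation}\label{eq:f}
f=\beta(W-H)-\big(\sigma\delta(\Delta H-\theta)+\beta c_r\big)^+\le-\sigma\delta(\Delta H-\theta).
\end{equation}
For $i\in\I$ we have $f(i)\le0$, and hence $\sigma(\Delta H(i)-\theta)\ge0$. In particular, $\mu'$ is the unique minimiser in~\eqref{eq:on} on $\I$.

Let $x$ and $y$ be as in Lemma~\ref{lem:rec}, with $\kappa=\beta c_r$ and $\gamma=g^*$. The maximiser in $\Psi$ changes from $\mu_1$ to $\mu_2$ at $\theta$. We claim that
\begin{equation}\label{eq:passage}
H(j)-H(i)\ge\sum_{k=i+1}^jx(k),\qquad i\in\I,\ j>i .
\end{equation}
Run $\phi^*$ from $j$, with a working sensor, until the time $\zeta$ at which the queue reaches $i$. By stability, $\E\zeta<\infty$. The potential at time $\zeta$ is $H(i)$ if the sensor works, and at least $W(i)=H(i)+c_r$ otherwise. So every breakdown before $\zeta$ contributes $c_r$ to~\eqref{eq:mart}, and optional stopping gives
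\[
H(j)-H(i)\ge\E\int_0^\zeta\big(h(X(s))+c_{u(s)}+\beta c_r\one_{\on}-g^*\big)\,ds ,
\]
where $u(s)$ is the rate in use. By~\eqref{eq:rec}, the integrand is at least $u(s)x(X(s))-\lambda x(X(s)+1)$. Dynkin's formula now yields~\eqref{eq:passage}.

\emph{The case $\mu=\mu_1$.} Equation~\eqref{eq:on} gives
\begin{equation}\label{eq:fast}
\mu_2\Delta H(j)\le\lambda\Delta H(j+1)+h(j)+c_{\mu_2}+\beta(W-H)(j)-g^* .
\end{equation}
Iterating, with $W-H\le c_r$, we get $\Delta H\le y$. Let $i\in\I$. Then $y(i)\ge\Delta H(i)\ge\theta$, so $x=y$ on $[i,\infty)$. Now~\eqref{eq:passage} forces $\Delta H(j)=y(j)$ for all $j>i$. Substituting this in~\eqref{eq:fast} gives $(W-H)(j)\ge c_r$. Thus $j\in\I$ for all $j>i$.

To see that $\I$ is not empty, use~\eqref{eq:f} to choose $k$ with $f\le-1$ above $k$. Start the baseline queue in $i\ge k+\mu c_r$, and let $\zeta$ be the hitting time of $k$. Counting departures shows that $\mu\E\min\{\zeta,t\}\ge(i-k)\Pb(\zeta\le t)$. Also $\int_0^tP_sf(k)\,ds\le c_r$ for all $t$, because $H\le W$. Hence
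\[
\int_0^tP_sf(i)\,ds\le-\E\min\{\zeta,t\}+c_r\Pb(\zeta\le t)\le0,
\]
and $i\in\I$.

\emph{The case $\mu=\mu_2$.} Let $i\in\I$, so that $\Delta H(i)\le\theta$. By~\eqref{eq:passage} and~\eqref{eq:on},
\[
\Psi(x(i))\le\lambda\Delta H(i+1)+h(i)-g^*=\mu_1\Delta H(i)-\beta c_r=\Psi(\Delta H(i)).
\]
Thus $x(i)\le\theta$. Let $k\ge i$ be the last index with $x(k)\le\theta$. Then
\[
h(k)+\beta c_r-g^*=\mu_1x(k)-\lambda x(k+1)\le(\mu_1-\lambda)\theta .
\]
For $j<i$, equation~\eqref{eq:on} therefore gives $\mu_1\Delta H(j)\le\lambda\Delta H(j+1)+(\mu_1-\lambda)\theta$. By downward induction, $\Delta H\le\theta$ on $[0,i]$, and so $f\le0$ there by~\eqref{eq:f}. For $j<i$, split $\int_0^tP_sf(j)\,ds$ at the hitting time of $i$. Both parts are non-positive, so $j\in\I$. Finally, $\I$ is finite because $\Delta H\to\infty$.
\end{proof}

\section{Balancing policies}\label{sec:bal}

\subsection{Construction}

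Using $\mu'$ requires a working sensor, which costs $\beta c_r$ per time unit in repairs. We therefore take this surcharge, and write
\[
g_s=g(\beta c_r),\qquad d=d_{\beta c_r},\qquad r=d^+ .
\]
Lemma~\ref{lem:id}, for $\kappa=\beta c_r$ and for $\kappa=0$, shows that every stable $\phi$ satisfies
\begin{align}
g^\phi&=g_s+\av{r;\off\cup\base}+\av{d^-;\alt}+\beta c_r\av{1;\base},\label{eq:ids}\\
g^\phi&\ge g_p+\beta c_r\av{1;\on}.\label{eq:idp}
\end{align}
So $r(i)$ is the rate of loss when control is missing at queue length $i$. For $\phi_0$ we find $g_\mu=g_s+\pi r$. If $\pi r=0$, then $\phi_0$ is optimal. Otherwise, define $T(i)\in(0,\infty)$ by
\begin{equation}\label{eq:T}
\int_0^{T(i)}P_sr(i)\,ds=c_r .
\end{equation}

It can pay to use $\mu'$ on a larger set than $\{d>0\}$. This keeps the queue away from the states where losses occur, and so permits longer vacations. For $0<a<\pi r$, put
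\[
C_a=\{i:d(i)+a\delta\tau(i)>0\},\qquad
\tau(i)=\begin{cases}(\rho^{-i}-1)/(\mu-\lambda)&\text{if }\mu=\mu_1,\\ \one_{\{i\ge1\}}/(\mu-\lambda)&\text{if }\mu=\mu_2.\end{cases}
\]
If $\mu=\mu_1$, then $d(0)<0$ and $C_a=[b,\infty)$ for some integer $b\ge1$. If $\mu=\mu_2$, then $d(0)>0$ because $\pi r>0$, and $C_a=[0,b)$ for some integer $b\ge1$. In both cases only finitely many values of $b$ occur.

\begin{definition}
The \emph{balancing policy} $\psi_a$ uses rate $\mu'$ and delay $0$ for $i\in C_a$. It uses rate $\mu$ and delay $T(i)$ for $i\notin C_a$.
\end{definition}

These policies are stable. Since $\sigma r$ is non-decreasing, their delays are non-increasing in $i$ if $\mu=\mu_1$, and non-decreasing if $\mu=\mu_2$. Constructing them requires only the recursion~\eqref{eq:rec} and the transition probabilities of the uncontrolled M/M/1 queue.

\begin{theorem}\label{thm:main}
Let $g_{\rm bal}$ be the least average cost among $\phi_0$ and the finitely many policies $\psi_a$, $0<a<\pi r$. Under Assumption~\ref{ass}, for both $\mu=\mu_1$ and $\mu=\mu_2$,
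\[
g^*-g_p\;\le\;g_{\rm bal}-g_p\;\le\;6\,(g^*-g_p).
\]
\end{theorem}

In particular $g_{\rm bal}\le6g^*$. Moreover, if an optimal policy realises a fraction $1-\varepsilon$ of the saving $g_\mu-g_p$ of permanent control, then one of these policies realises a fraction of at least $1-6\varepsilon$. The theorem gives no multiplicative guarantee for the saving $g_\mu-g^*$ when that saving is small, and we do not claim that $6$ is the best constant.

\subsection{Spreading the repair cost over time}

Fix $0<a<\pi r$ and write $C=C_a$. The next lemma provides a charge $q(i)$ per time unit. Its average is at most $a$ under every stable policy, and it is tied to a repair price $c$ that does not depend on the state.

\begin{lemma}\label{lem:fix}
There are $V\in\F$ and a constant $c$ with the following properties.
\begin{enumerate}
\item $0\le\sigma\Delta V\le a\tau$, and $\Delta V=0$ on $C$.
\item $q:=a-LV$ is non-negative.
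\item The maximum $m(i):=\max_{0\le t<\infty}\int_0^tP_s(q-r)(i)\,ds$ exists, and $q/\beta+m\le c$, with equality outside $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B=\N\setminus C$, and let $i_0$ be the state of $B$ adjacent to $C$. Define
\[
\K=\{V\in\F:\ V=0\text{ on }C\cup\{i_0\},\ \ \sigma\Delta V\ge0,\ \ LV\le a\}.
\]
Every $V\in\K$ satisfies $|\Delta V|\le a\tau$. For $\mu=\mu_1$, this follows by induction from $\lambda\Delta V(i+1)\le a+\mu\Delta V(i)$, since $\lambda\tau(i+1)=1+\mu\tau(i)$. For $\mu=\mu_2$, iterate $\mu|\Delta V(i)|\le a+\lambda|\Delta V(i+1)|$ and use $V\in\F$. So the elements of $\K$ are bounded by a common linear function. The set $\K$ is convex, contains $0$, and is compact for pointwise convergence.

We map $\K$ into itself in two steps, which correspond to a vacation and a control period. First, put
\[
J_t=\int_0^tP_s(r-a)\,ds+P_tV,\qquad Z=\min_{0\le t<\infty}J_t .
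\]
By~\eqref{eq:dev} and $a<\pi r$, the minimum is attained, and $|Z|$ is bounded by an element of $\F$ that does not depend on $V$. The function $\sigma Z$ is non-decreasing, since every $\sigma J_t$ is.

We check that $LZ\le a$. Let $t$ attain the minimum at $i$. Then $Z\le J_t$ with equality at $i$, so $LZ(i)\le LJ_t(i)$. If $t=0$, this is $LV(i)\le a$. If $t>0$, then
\[
0=\tfrac{d}{dt}J_t(i)=r(i)-a+LJ_t(i),
\]
and again $LJ_t(i)\le a$.

Second, let $L^B$ be the generator of the baseline queue on $B$, with the jump from $i_0$ into $C$ suppressed. If $\sigma f$ is non-decreasing, then $L^Bf\le Lf$ on $B$, with equality if $f$ is constant on $C\cup\{i_0\}$. Put
\[
\tilde V=\beta(\beta-L^B)^{-1}Z\quad\text{on }B .
\]
This is the expectation of $Z$ after running that birth-death process for an $\exp(\beta)$ time. The operation preserves monotonicity and commutes with $L^B$. So $\sigma\tilde V$ is non-decreasing and $L^B\tilde V\le a$. Hence $\tilde V-\tilde V(i_0)$, extended by $0$ on $C$, belongs to $\K$.

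This map is continuous. Indeed, $P_t(i,j)\le\pi(j)/\pi(i)$, so replacing $V$ by $V'$ changes $Z(i)$ by at most $\pi|V-V'|/\pi(i)$. Dominated convergence then applies in both steps. By the Schauder--Tychonoff theorem, a continuous self-map of a non-empty compact convex subset of a locally convex space has a fixed point. Let $V$ be one.

Properties 1 and 2 hold because $V\in\K$. Since $V-J_t=\int_0^tP_s(q-r)\,ds$, we have $m=V-Z$. On $B$, the fixed point equation reads $\beta(V+\tilde V(i_0))-LV=\beta Z$. Equivalently,
\[
q/\beta+m=a/\beta-\tilde V(i_0)=:c .
\]
For $i\in C$ we have $q(i)=a\le q(i_0)$, because $V$ is maximal at $i_0$. Also $m(i)=-Z(i)\le-Z(i_0)=m(i_0)$. This proves property 3.
\end{proof}

By~\eqref{eq:dynkin}, every stable policy satisfies
\begin{equation}\label{eq:budget}
a=\av q+\delta\av{|\Delta V|;\alt}.
\end{equation}
We now compare $c$ with $c_r$. One ordering bounds the optimal cost from below, and the other bounds the cost of $\psi_a$ from above.

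\begin{proposition}\label{prop:low}
If $c\le c_r$, then $a\le(g^*-g_p)+(g^*-g_s)$.
\end{proposition}
\begin{proof}
Take averages under a stable optimal policy. Consider a vacation that starts in $i$. Its length is fixed at its start, also when it is cut off at the horizon. So the expected integral of $q-r$ over it is at most $m(i)$. Vacations start at rate $\beta$ while the sensor works, and hence $\av{q-r;\off}\le\beta\av{m;\on}$.

Furthermore, $\delta|\Delta V|\le d^-$. On $C$ the left-hand side vanishes, and outside $C$ it is at most $a\delta\tau\le d^-$. Now~\eqref{eq:budget} gives
\[
a\le\av{q+\beta m;\on}+\av{r;\off}+\av{d^-;\alt}.
\]
The first term is at most $\beta c_r\av{1;\on}$, which is at most $g^*-g_p$ by~\eqref{eq:idp}. The other two sum to at most $g^*-g_s$ by~\eqref{eq:ids}.
\end{proof}

\begin{proposition}\label{prop:up}
If $c\ge c_r$, then $g^{\psi_a}\le g_s+3a$.
\end{proposition}
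\begin{proof}
We first show that the charge pays for every delayed repair:
\begin{equation}\label{eq:pay}
\frac{q(i)}\beta+\int_0^{T(i)}P_sq(i)\,ds\ge c_r,\qquad i\notin C .
\end{equation}
Let $t$ attain the maximum in $m(i)=c-q(i)/\beta$. If $t\le T(i)$, the integral in~\eqref{eq:pay} is at least $m(i)$, because $q,r\ge0$. The left-hand side is then at least $c$. If $t>T(i)$, split the integral defining $m(i)$ at $T(i)$. By~\eqref{eq:T} and $m\le c$,
\[
c-\frac{q(i)}\beta\le\int_0^{T(i)}P_s(q-r)(i)\,ds+P_{T(i)}m(i)\le\int_0^{T(i)}P_sq(i)\,ds-c_r+c .
\]
This proves~\eqref{eq:pay}.

Take averages under $\psi_a$, and let $\nu=\beta\av{1;\base}$ be the rate of vacations of positive length. Sum~\eqref{eq:pay} over these vacations. At most one of them is unfinished at the horizon, and whether this happens is known at its start. Omitting it causes an error of at most $c_r$. Therefore
\[
c_r\nu\le\av{q;\base}+\av{q;\off}\le a,
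\]
where we used~\eqref{eq:budget}. By~\eqref{eq:T} we also have $\av{r;\off}\le c_r\nu\le a$. Since $r=0$ outside $C$, we have $\av{r;\base}=0$.

It remains to bound $\av{d^-;\alt}$. On $C$ we have $d^-\le a\delta\tau$. We claim that $\delta\av{\tau;\alt}\le1$. For $\mu=\mu_2$, apply~\eqref{eq:dynkin} to $f(i)=-i/(\mu-\lambda)$. For $\mu=\mu_1$, apply it to a function with $\Delta f=\tau\one_{[0,k]}$, and let $k\to\infty$. In both cases $Lf\le1$, which proves the claim. Hence $\av{d^-;\alt}\le a$.

Each of the last three terms in~\eqref{eq:ids} is thus at most $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a^*=(g^*-g_p)+(g^*-g_s)\ge0$. If $a^*\ge\pi r$, then $g_\mu\le g_s+a^*$. Otherwise, take any $a\in(a^*,\pi r)$. Proposition~\ref{prop:low} rules out $c\le c_r$, so $g^{\psi_a}\le g_s+3a$ by Proposition~\ref{prop:up}. Let $a\downarrow a^*$. In either case,
\[
g_{\rm bal}\le g_s+3a^*=g_p+6(g^*-g_p)-2(g_s-g_p).
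\]
Since $g_s\ge g_p$, this proves the theorem.
\end{proof}

\section{Limits of simple policies}\label{sec:lim}

Theorem~\ref{thm:main} gives an approximation rather than exact optimality, and its delays vary with the queue length. We show that neither feature can be avoided by policies with a service threshold. Throughout this section, $\mu=\mu_1$.

\subsection{The number of service thresholds}\label{sec:many}

\begin{theorem}\label{thm:many}
Let $0<\lambda<\mu_1$ and $N\ge1$. There are $\mu_2$, $\beta$, $c_{\mu_2}$ and a convex holding cost $h(i)=K(i-n)^+$ with the following property, for $\mu=\mu_1$ and $c_r=1$. Every optimal $\phi\in\Phi$ has $\phi_c(i)=\mu_2$ and $\phi_c(i+1)=\mu_1$ for at least $N$ values of $i$.
\end{theorem}

The reason is a rounding effect. When exceeding level $n$ is very expensive, a long queue has to be inspected several times while it drains. The number of inspections is an integer, and this makes the marginal cost of a customer a sawtooth function of the queue length. A related effect appears in~\cite{TS}, where the value of a fluid scheduling problem is not monotone in the review period.

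Let $v=\mu-\lambda$ and $\eta_0=\log(\mu/\lambda)$. Fix $M>\eta_0$ and $\xi>0$. The $n$-th instance is
\[
h(i)=e^{Mn}(i-n)^+,\qquad \beta=\delta=e^{Mn},\qquad c_{\mu_2}=\delta\xi/n,\qquad c_r=1 .
\]
All limits below are for $n\to\infty$. We suppress the dependence of $h$, $g^*$, $H$ and $W$ on $n$.

Put $\Lambda(\eta)=\lambda(e^\eta-1)+\mu(e^{-\eta}-1)$, which is positive for $\eta>\eta_0$. On that range, $\eta-\Lambda/\Lambda'$ has derivative $\Lambda\Lambda''/\Lambda'^2>0$ and increases from $\eta_0$ to $\infty$. For $0\le z<1$ we can thus define $\eta=\eta(z)>\eta_0$ and $S(z)$ by
\[
\eta-\frac{\Lambda(\eta)}{\Lambda'(\eta)}=\frac M{1-z},\qquad S(z)=\frac{1-z}{\Lambda'(\eta)} .
\]
Then $\eta(z)$ maximises $\eta(1-z)-S(z)\Lambda(\eta)$, and the maximum is $M$. Differentiating this identity gives $S'(z)=-\eta(z)/\Lambda(\eta(z))$. As $z\uparrow1$, $\eta(z)$ increases to $\infty$. So $S$ is decreasing and convex, and both $S$ and $S'$ tend to $0$.

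The next lemma says that $nS(z)$ is the longest safe delay at queue length $nz$.

\begin{lemma}\label{lem:ld}
Let $i_n/n\to z\in[0,1)$ and $t_n/n\to t\in[0,\infty]$. If $t<S(z)$, then $\int_0^{t_n}P_sh(i_n)\,ds\to0$. If $t>S(z)$ and $g_n=O(1/n)$, then $\int_0^{t_n}(P_sh(i_n)-g_n)\,ds\to\infty$.
\end{lemma}
\begin{proof}
Let $\eta=\eta(z)$ and $f(j)=e^{\eta j}$. Then $Lf\le\Lambda(\eta)f+\mu$, so $P_sf\le(f+\mu/\Lambda(\eta))e^{\Lambda(\eta)s}$. Since $(j-n)^+\le e^{\eta(j-n)}/\eta$,
\[
P_sh(i_n)\le\exp\big\{\Lambda(\eta)(s-nS(z))+o(n)\big\},
\]
uniformly in $s$. This gives the first statement.

The queue dominates the random walk without reflection. By Cram\'er's theorem, it therefore exceeds $n$ at time $nt'$ with probability at least $\exp\{-n\sup_\eta[\eta(1-z)-t'\Lambda(\eta)]-o(n)\}$. At $t'=S(z)$ the supremum equals $M$, and its derivative in $t'$ is $-\Lambda(\eta(z))<0$. Hence $P_{nt'}h(i_n)\to\infty$ for all $t'$ slightly larger than $S(z)$. If $t>S(z)$, Fatou's lemma shows that the integral of $P_sh(i_n)$ up to $\min\{t_n,n(S(0)+1)\}$ diverges. Subtracting $g_n$ on this interval changes it by $O(1)$.

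Finally, $P_sh(i_n)\ge P_sh(0)$, and $P_sh(0)$ is non-decreasing in $s$. By the case $z=0$, the integrand is non-negative for $s\ge n(S(0)+1)$ and large $n$.
\end{proof}

Let $\Gamma(z)=z-vS(z)$. This map is increasing and satisfies $\Gamma(z)<z$. The points $z_0=0$, $z_{k+1}=\Gamma^{-1}(z_k)$ increase to $1$. Define a continuous function $w$ by
\begin{equation}\label{eq:w}
w(z)=0\quad(z\le0),\qquad w(z)=1-\frac{S(z)}{S(0)}+w(\Gamma(z))\quad(0<z<1).
\end{equation}

\begin{proposition}\label{prop:fluid}
For large $n$ we have $g^*<g_\mu$. If $i_n/n\to z\in[0,1)$, then $H(i_n)\to w(z)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:grad}, $H(i)\le K_0i^2$ with $K_0$ independent of $n$. Thus $P_tH(0)\le\pi H=O(1)$. Apply~\eqref{eq:off} with $i=0$ and $t=nS(0)/2$. Since $W\ge0$, Lemma~\ref{lem:ld} gives $g^*=O(1/n)$. On the other hand, $g_\mu\ge e^{Mn}\rho^{n+1}\to\infty$. So $g^*<g_\mu$ for large $n$, and~\eqref{eq:off} is an equality. It suffices to prove the claim along subsequences on which $ng^*\to\gamma$ and $\pi H\to\omega$.

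By~\eqref{eq:on}, $H(i)$ is at least the expected value of $W$ at the first breakdown, minus $g^*/\beta$. The expected number of departures before that breakdown is at most $\mu_2/\beta=O(1)$. Hence, uniformly in $i$,
\begin{equation}\label{eq:HW}
W(i)\ge H(i)\ge(1-o(1))\,W\big((i-\lfloor\sqrt n\rfloor)^+\big)-o(1).
\end{equation}
In particular, $W(0)\to0$.

Let $\overline w(z)$ and $\underline w(z)$ be the supremum and infimum of the limit points of $W(i_n)$, over all sequences with $i_n/n\to z$. Both are non-negative and non-decreasing. By~\eqref{eq:HW}, using $H$ in place of $W$ gives the same functions.

Suppose that $i_n/n\to z$ and $t_n/n\to t<\infty$, and put $z'=(z-vt)^+$. Started in $i_n$, the baseline queue at time $t_n$ is within $\varepsilon n$ of $nz'$, except with exponentially small probability, for each $\varepsilon>0$. As $H(i)\le K_0i^2$, all limit points of $P_{t_n}H(i_n)$ lie in $[\underline w(z'),\overline w(z')]$. If $z=0$ and $t>0$, the queue has coupled with a stationary copy by time $t_n$, except with exponentially small probability. In that case $P_{t_n}H(i_n)\to\omega$.

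Consider first $z=0$. Letting $t\uparrow S(0)$ in~\eqref{eq:off} gives $\overline w(0)\le1-\gamma S(0)+\omega$. Conversely, let $t_n$ be optimal delays at $i=0$, and let $t$ be a limit point of $t_n/n$. Since $W(0)\to0$, Lemma~\ref{lem:ld} gives $t\le S(0)$. Also $t>0$, as otherwise $W(0)\ge1-o(1)$ along a subsequence. Hence
\[
0\ge1-\gamma t+\omega\ge1-\gamma S(0)+\omega\ge\overline w(0)\ge\omega\ge0 .
\]
Thus $\overline w(0)=\omega=0$ and $\gamma=1/S(0)$.

For $z>0$ and $t<S(z)$, equation~\eqref{eq:off} gives
\[
\overline w(z)\le1-\gamma t+\overline w((z-vt)^+).
\]
Let $t\uparrow S(z)$ and use induction over the intervals $[0,z_k)$. This yields $\overline w\le w$. So $W(i_n)$ is bounded, and by Lemma~\ref{lem:ld} the optimal delays are at most $nS(z)+o(n)$. Since $\underline w$ is non-decreasing, equality in~\eqref{eq:off} gives
\[
\underline w(z)\ge1-\gamma S(z)+\underline w(\Gamma(z)^+).
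\]
The same induction yields $\underline w\ge w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Put $s_0=1/(vS(0))$ and $U(z)=w(z)+s_0z$. By~\eqref{eq:w}, $U(z)=s_0z$ for $z\le0$ and $U(z)=1+U(\Gamma(z))$ for $0\le z<1$. By the chain rule, the left and right derivatives of $U$ at $z_k$ are
\[
s_k:=s_0\prod_{j=1}^k\Gamma'(z_j)\qquad\text{and}\qquad\Gamma'(0)\,s_k .
\]
We have $\Gamma'>1$ and $\Gamma'(z_j)\to1$. So $s_k$ is increasing, and there is a $k\ge1$ with $s_{k+N}<\Gamma'(0)s_k$. The function $w$ does not depend on $\xi$, so we may choose $\xi>0$ with
\[
s_{k+N}<s_0+\xi<\Gamma'(0)\,s_k .
\]
Then $w(z)-\xi z$ has strict local minima at $z_k,\dots,z_{k+N}$.

By Proposition~\ref{prop:fluid}, for large $n$ the differences $\Delta H(i)-\xi/n$ are alternately negative and positive along $2N+2$ increasing values of $i$. The unique minimiser in~\eqref{eq:on} is $\mu_1$ where this difference is negative, and $\mu_2$ where it is positive. Proposition~\ref{prop:nec} completes the proof.
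\end{proof}

\subsection{The number of repair delays}

\begin{theorem}\label{thm:levels}
Let $\mu=\mu_1=1$, $\mu_2=2$, $\beta=c_r=1$ and $h(i)=i$. For all $k\ge1$ and $R>0$ there are $\lambda<1$ and $c_{\mu_2}$ such that
\[
g^\phi-g_p>R\,(g^*-g_p)
\]
for every $\phi\in\Phi$ whose delays take at most $k$ values, whatever its service rule.
\end{theorem}
\begin{proof}
Take $c_{\mu_2}=n(n+1)/2-1$ with $n$ large. For $\lambda=1$ and $\kappa=0$, the solution of~\eqref{eq:rec} is $g(0)=n$, with
\[
d_0(i)=1-\tfrac12(n-i)(n-i+1)\quad(i\le n),\qquad d_0(i)=i-n+1\quad(i\ge n).
\]
The solution is continuous in $\lambda$. For $\lambda$ near $1$, $d_0$ is linear on $[n,\infty)$ with slope $1/(2-\lambda)$. So we can choose $\lambda\in[1-\frac1{2n},1)$ such that $g_p\le n+1$ and
\begin{equation}\label{eq:d0}
\begin{gathered}
d_0(i)\le(i-n+2)^+\quad(i\ge0),\\
d_0(i)\le-\tfrac12(n-i)^2\quad(i\le n-3),\qquad d_0(i)\ge i-n\quad(n\le i\le2n).
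\end{gathered}
\end{equation}
Note that $\lambda^n\ge1/2$. For $\phi\in\Phi$, put $p(i)=\av{\one_{\{i\}}}$ and $p'(i)=\av{\one_{\{i\}};\alt}$. Lemma~\ref{lem:id} and~\eqref{eq:dynkin} give
\begin{align}
g^\phi-g_p&=\av{d_0^+;\off\cup\base}+\av{d_0^-;\alt}+\av{1;\on},\label{eq:ex}\\
\lambda p(i-1)&=p(i)+p'(i),\qquad i\ge1.\label{eq:cross}
\end{align}
In particular, $p$ is non-increasing. We show that $g^*-g_p=O(1/n)$, whereas $n(g^\phi-g_p)\to\infty$ uniformly over policies with at most $k$ delays.

\emph{Upper bound.} For $i\ge n$, use $\mu_2$ and delay $0$. For $i<n$, use $\mu_1$ and delay $(n-i)^{3/2}$. By~\eqref{eq:cross}, $p(i)=\lambda^ip(0)$ for $i<n$. Hence $p\le2/n$ and $\av{1;\alt}\le p(n-1)\le2/n$.

Consider a vacation that starts in $i=n-D$ with $D\ge1$, and let $s\le D^{3/2}$. Applying $L$ to $j\mapsto(j-i)^2$ gives at most $3$, so $\E(X(s)-i)^2\le3s$. For $f(j)=(1+|n-j|)^{-3/2}$, Jensen's inequality gives $\E f(X(s))\ge(4D)^{-3/2}$. The expected integral of $f$ over the vacation is thus at least $1/8$. These vacations start at rate $\av{1;\base}$, so
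\[
\av{1;\base}\le8\av f\le\frac{16}n\sum_jf(j)=O(1/n).
\]

Next let $\eta=D^{-3/4}$. Applying $L$ to $j\mapsto e^{\eta j}$ gives at most $2\eta^2e^{\eta j}+\eta$. Hence $\E e^{\eta(X(s)-i)}\le e^2(1+D^{3/4})$, and so
\[
\E(X(s)-n+2)^+=O\big(D^{3/2}e^{-D^{1/4}}\big).
\]
By~\eqref{eq:d0}, the expected integral of $d_0^+$ over a vacation is bounded uniformly in $D$ and $n$. Thus $\av{d_0^+;\off}=O(1/n)$. Finally, $\av{d_0^+;\base}\le\av{1;\base}$ and $\av{d_0^-;\alt}=0$. So~\eqref{eq:ex} is $O(1/n)$.

\emph{Lower bound.} Suppose that, for a constant $K$ and infinitely many $n$, some policy with at most $k$ delays has $g^\phi-g_p\le K/n$. Pass to a subsequence on which each of its delays converges in $[0,\infty]$. Call a delay \emph{long} if it tends to infinity. The other delays are bounded by some $t_0$. Fix a large integer $D$, depending only on $K$ and $t_0$, and let $n\to\infty$.

We first show that the queue spends a fraction of time at least $D/(32n)$ in $A=(n-2D,n-D]$. The mean queue length is at most $g^\phi\le n+2$, and $p$ is non-increasing. Markov's inequality at level $3n$ gives $p(0)\ge1/(8n)$. By~\eqref{eq:d0} and~\eqref{eq:ex}, $\sum_{j\le n-D}p'(j)\le2K/(nD^2)$. If $D^2\ge64K$, then~\eqref{eq:cross} gives, for $i\le n-D$,
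\[
p(i)\ge\lambda^ip(0)-\sum_{j\le i}p'(j)\ge\frac1{32n}.
\]

Most of this time falls in long vacations. By~\eqref{eq:ex}, $\av{1;\on}\le K/n$, and this is also the rate at which vacations start. So control periods and vacations that are not long occupy a fraction of time at most $K(1+t_0)/n$.

The last $D^2$ time units of long vacations contribute only $o(1/n)$ to the time in $A$. Indeed, $\sup_iP_s(i,A)$ is non-increasing in $s$. For fixed $s$, its upper limit as $n\to\infty$ is at most the corresponding quantity for the symmetric random walk on $\mathbb Z$, and that tends to $0$ as $s\to\infty$.

For large $D$, it follows that during a fraction of time at least $D/(64n)$, the queue is in $A$ with more than $D^2$ time units of vacation remaining. A time $D^2$ after any such moment, the sensor is still broken. By the central limit theorem, the queue is then at least $n+D$ with probability at least an absolute constant $c_0>0$. There $d_0\ge D$, by~\eqref{eq:d0} and monotonicity. Hence
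\[
\frac Kn\ge\av{d_0^+;\off}\ge\frac{c_0D^2}{64n},
\]
which is false for large $D$.
\end{proof}

In these instances the best balancing policy stays within a factor of six of $g^*-g_p$, while the two-delay policies of~\cite{KKS} lose an unbounded factor for every choice of their thresholds and delays. We leave open whether the positive delays of an exactly optimal policy are always monotone, and whether a service threshold is exactly optimal for linear holding costs.

\end{document}
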